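# Forgetting Is the Vulnerability: Undetectable Requests Defeat Every Low-Memory Unlearning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unlearning protocols let a server discard its training set and rely on users to resubmit the examples they want removed. Huang et al. (2025) showed that perturbed submissions can wreck gradient-ascent unlearning, and asked whether requests can be verified robustly. We prove that a vulnerability of this kind is shared by every algorithm that forgets and stores little.

Consider a $d$-dimensional Gaussian classification task and any scheme with $S$ bits of state, any predictor class and any verifier. An attacker who owns $m\gg S/d$ training examples and sees the state can submit requests that are distributed *exactly* like honest ones. Afterwards, accuracy on the attacker's test points is at most roughly the *error rate* of retraining, so 99% becomes about 1%. If the scheme honors requests that carry Gaussian noise of level $r$, an explicit linear-time attack with no model access does the same once $m\gg S/(r^2d)$.

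We give defenses that match both thresholds in high dimension, asymptotically including the leading constant. The attacks follow from a reduction that holds for arbitrary data with a Gaussian noise component: a few requests act as clean-label poisoning of the entire retain set.

## 1 Introduction

| Server memory $S$ | Black-box attacker (noisy requests honored) | White-box attacker |
|---|---|---|
| $S\ll r^2md/\Gamma^2$ | every scheme fails | every scheme fails |
| $r^2md/\Gamma^2\ll S\ll md/\Gamma^2$ | defensible | every scheme fails |
| $S\gg md/\Gamma^2$ | defensible | defensible |

*Table 1: Security against $m$ requests in dimension $d$, with signal strength $\Gamma$ and benign noise level $r$, in the regime of §4. If all users are honest, $O(d)$ bits suffice for perfect unlearning.*

Machine unlearning (Cao & Yang, 2015) asks a server to update a model so that it looks as if certain examples had never been used. Storing the training set and retraining achieves this, but storage is costly and is itself a privacy risk. Many algorithms therefore keep a short state and receive the examples to be removed as part of the request (e.g., Sekhari et al., 2021).

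This design trusts the requester. Huang et al. (2025) showed that ten to a hundred slightly perturbed images can destroy an image classifier under gradient-ascent unlearning. None of the six verification mechanisms they tested could filter stealthy attacks while accepting benign re-encodings. They also proved an attack on one linear learner and identified three gaps in that theorem: the model is linear, it does not generalize, and the forget set must be large.

These findings concern particular algorithms and particular detectors. They leave open whether a better design removes the problem.

**Our contributions.** We study the two questions of Huang et al. for all algorithms at once: (**Q1**) *is damage from untrusted requests unavoidable*, and (**Q2**) *how much must a server store to prevent it?*

- To answer **Q1**, we give a white-box attack on every scheme that forgets honest requests and has small memory (Theorem 3.1). It inverts the predictions on a set of held-out targets. The predictor is arbitrary and may generalize well. Constantly many requests suffice when $S=O(d)$.
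- For schemes that tolerate noisy requests, we give one explicit attack that works against all of them (Theorem 3.2). Secret keys and cryptographic hashes do not stop it.
- To answer **Q2**, we show that no verifier can distinguish either attack from honest behavior. We then construct matching defenses, which determine the optimal error under attack as a function of memory (Theorem 4.1 and Corollary 4.2).
- We isolate the mechanism in a theorem about arbitrary data with a Gaussian noise component (Theorem 5.1).

Complete proofs appear in Appendices A and B.

## 2 Unlearning Schemes under Untrusted Requests

We define the threat model in §2.1 and describe the attacks in §2.2.

### 2.1 Threat Model

**Data distribution.** We use the two-class Gaussian model (e.g., Schmidt et al., 2018). A mean $\mu\sim\mathcal N(0,\tau I_d)$ is drawn once. Each example has a uniform label $y\in\{\pm1\}$ and input
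$$x=y(\mu+z),\qquad z\sim\mathcal N(0,I_d).$$
The training set consists of $n$ examples $(x_i,y_i)$. We call $\Gamma:=\tau\sqrt{nd}$ the *signal strength*.

**Schemes.** A scheme has a random seed $R$, independent of the data and of unlimited length. Training produces a binary string $M$, the *state*. It contains everything the server keeps, including weights, hashes and embeddings. The scheme has *memory* $S$ if, for each seed, the possible states are prefix-free, and the expected length of $M$ is at most $S$.

A batch of requests is a list $(i,x_i',y_i)_{i\in F}$, where $F\subset[n]$ has size $m$ and $1\le m<n$. Given $R$, $M$, the batch and fresh coins, the server returns a predictor $h:\mathbb R^d\to\{\pm1\}$ or rejects, which we write as $h=\bot$. Verification is thus part of the scheme. Computation and the form of $h$ are unrestricted. All spaces are standard Borel and all maps are measurable.

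**Forgetting.** An *honest batch at noise level $r\ge0$* has $x_i'=x_i+rN_i$, with independent $N_i\sim\mathcal N(0,I_d)$. Level $0$ means exact copies. Positive levels model benign degradation of a user's copy.

A scheme is *$(\varepsilon,\delta)$-forgetful at level $r$* if there is a randomized learner $\mathsf{Retrain}$, always returning a predictor, with the following property. For every training set, every $F$ of size $m$ and every set $\mathcal E$ of outputs, the response $h$ to an honest batch satisfies
$$\Pr[h\in\mathcal E]\le e^{\varepsilon}\Pr\big[\mathsf{Retrain}\big((i,x_i,y_i)_{i\notin F}\big)\in\mathcal E\big]+\delta .$$
The probability includes the seed, all coins and the request noise. At level $0$, this is implied by certified removal (Guo et al., 2020; Sekhari et al., 2021). We write $\mathrm{err}$ for the probability that $\mathsf{Retrain}$ misclassifies a fresh example, averaged over all randomness.

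**Adversary's goal.** The attacker owns a uniformly random set $F$ of $m$ training examples, independent of everything else. It cannot influence training. It receives $K$ fresh labeled *targets* $(x_j^*,y_j^*)$ and $K$ further fresh *decoys* $(x_j^\dagger,y_j^\dagger)$, none of which the server sees. It then submits one batch with its true indices and labels.

Target $j$ is *flipped* if the batch is accepted and $h(x_j^*)\ne y_j^*$. Otherwise the target *survives*. We consider two kinds of access:

- *White-box:* the attacker sees $(R,M)$ and has unlimited computation.
- *Black-box:* the attacker sees neither $R$ nor $M$, and makes no queries.

### 2.2 Attack Methods

Both attacks hide the targets in randomness that the server expects to see. Define the *carrier*
$$H:=\frac1{\sqrt{2K}}\sum_{j=1}^K\big(y_j^*x_j^*-y_j^\dagger x_j^\dagger\big).$$
The mean $\mu$ cancels, so $H$ is a standard Gaussian vector independent of training. Its covariance with the noise $z_j^*$ of each target is $qI_d$, where $q:=1/\sqrt{2K}$.

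For $\Lambda\in[0,1]$, let
$$\mathrm{mix}_\Lambda(\zeta):=\sqrt{1-\Lambda^2}\,\zeta+\Lambda H .$$
This map preserves the law of a standard Gaussian vector $\zeta$ that is independent of $H$. Set
$$c:=2\tau,\qquad \lambda:=c\sqrt{n(n-m)/m}.$$
The following unit vector $a\in\mathbb R^n$, orthogonal to the all-ones vector $\mathbf 1$, contrasts the forget set with the retain set:
$$a_i=\sqrt{\frac{n-m}{nm}}\quad(i\in F),\qquad a_i=-\sqrt{\frac{m}{n(n-m)}}\quad(i\notin F).$$

**White-box attack.** The attacker forges a second training set that explains the server's state as well as the true one does. It then submits the honest batch of the forged set.

Let $\mathbb V$ be the space of $n\times d$ matrices whose rows sum to zero, with the Frobenius norm. Let $\bar z$ be the mean of the $z_i$, and let $W\in\mathbb V$ have rows $z_i-\bar z$. Let $\Xi$ consist of $\mu$ and all labels.

> **Algorithm 1: White-box attack.**
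> 1. Put $\mathcal C=(\Xi,\bar z,R,M)$. Take an optimal quadratic-cost coupling of $\mathrm{Law}(W\mid\mathcal C)$ with the standard Gaussian law on $\mathbb V$.
> 2. Given $W$, draw its Gaussian partner $Z$ from this coupling.
> 3. Put $\zeta=Z^\top a$ and $Z'=Z+a\,(\mathrm{mix}_\Lambda(\zeta)-\zeta)^\top$, where $\Lambda=\lambda/q$.
> 4. Given $Z'$, draw its partner $W'$ from the same coupling, run backwards.
> 5. **Return** $x_i'=x_i+y_i(W_i'-W_i)$ for $i\in F$.

As written, the algorithm uses $\mu$ and other users' data. The actual attacker needs neither. It samples from the conditional law of the algorithm's output given what it sees.

**Black-box attack.** When benign noise is tolerated, the carrier can be placed directly in that noise.

> **Algorithm 2: Black-box attack.**
> 1. Draw independent $\widetilde N_i\sim\mathcal N(0,I_d)$ for $i\in F$, and put $\zeta=m^{-1/2}\sum_{i\in F}\widetilde N_i$.
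> 2. Put $N_i=\widetilde N_i+m^{-1/2}(\mathrm{mix}_\Lambda(\zeta)-\zeta)$, where $\Lambda=c(n-m)/(qr\sqrt m)$.
> 3. **Return** $x_i'=x_i+r\,y_iN_i$ for $i\in F$.

This takes $O((m+K)d)$ arithmetic operations and does not depend on the scheme.

## 3 Main Results

### 3.1 Setup

**An honest baseline.** Consider the learner $x\mapsto\operatorname{sign}\langle\sum_iy_ix_i,x\rangle$ analyzed by Huang et al. For fixed $\Gamma$ and $d/n\to\infty$, its error tends to $\Phi(-\Gamma)$, where $\Phi$ is the standard normal distribution function. A dithered copy of the sum takes $O(d)$ bits (Appendix B). Subtracting the submitted examples from it is $(0,0)$-forgetful at every noise level. So accurate, perfectly forgetful schemes with $S=O(d)$ exist.

**Measuring the effect of memory.** Let $\Psi(t):=2\Phi(t)-1$, and for $r\in(0,1]$ define
$$\omega_r:=\sqrt{\frac{2\,\Gamma^2 S\ln 2}{r^2md-4\Gamma^2n}} . \tag{1}$$
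Under the hypotheses below, $\Psi(\omega_r)\le1.4\,\Gamma\sqrt{S/(r^2md)}$.

### 3.2 White-box Attack

**Theorem 3.1 (Universal forgery).** *Consider any scheme with memory $S$ that is $(\varepsilon,\delta)$-forgetful at level $0$. If $md\ge8\Gamma^2nK$, there is a white-box attacker with the following properties.*

1. *(Undetectable.) The seed, state and batch have exactly the same joint law as for an honest batch.*
2. *(Stealthy.) The root-mean-square perturbation per coordinate satisfies*
$$\Big(\mathbb E\,\frac1{md}\sum_{i\in F}\|x_i'-x_i\|^2\Big)^{1/2}\le\sqrt{\frac{8S\ln2}{nd}}+\frac{4\Gamma}{m}\sqrt{\frac{nK}{d}} .$$
3. *(Destructive.) Each target survives with probability at most*
$$e^\varepsilon\,\mathrm{err}+\delta+\Psi(\omega_1).$$

**Better learning and better forgetting strengthen the attack.** Part 3 bounds the expected fraction of the target set that survives. Once $m\gg\Gamma^2S/d$, the bound is essentially $e^\varepsilon\mathrm{err}+\delta$. It decreases as the learner and its certificate improve.

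**Constantly many requests can destroy a whole test set.** Fix $\Gamma$, take $S=O(d)$ and $K=n$, and let $n\to\infty$ with $d/n^2\to\infty$. A sufficiently large constant $m$ brings the expected accuracy on $n$ held-out examples below $e^\varepsilon\mathrm{err}+\delta+0.01$. By part 2 and Markov's inequality, all requests are perturbed by $o(\sqrt d)$ with probability tending to one. The inputs themselves have norm about $\sqrt d$.

**Nonlinear data are covered.** Suppose inputs are $f(x)$ for an $L$-Lipschitz generator $f$. Composing a scheme for these data with $f$ gives a scheme for the Gaussian model. The theorem therefore still applies, with perturbation norms multiplied by at most $L$.

### 3.3 Black-box Attack

We do not expect Algorithm 1 to be efficient in general, since a server that accepts only exact copies can store collision-resistant hashes. That option disappears once the server honors noisy copies.

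**Theorem 3.2 (One efficient attack for all tolerant schemes).** *Let $r\in(0,1]$. Consider any scheme with memory $S$ that is $(\varepsilon,\delta)$-forgetful at level $r$. If $r^2md\ge8\Gamma^2nK$, then Algorithm 2 has the following properties.*

1. *(Undetectable.) The mean $\mu$, the entire training set, the seed, the state and the batch have exactly the same joint law as for an honest batch at level $r$.*
2. *(Destructive.) Each target survives with probability at most*
$$e^\varepsilon\,\mathrm{err}+\delta+\Psi(\omega_r)+\Psi(r^2\omega_r).$$

By part 1, the attack is invisible even to an auditor who holds the training set and unlimited validation data.

## 4 Optimal Defensive Mechanisms

We now show that both thresholds are attained. Consider any sequence of parameters with $r\in(0,1]$ and
$$\Gamma\to\infty,\qquad d\ge\Gamma^2n,\qquad m=o(n),\qquad \frac{r^2m}{\Gamma^2+\ln m}\to\infty. \tag{2}$$
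Here the honest baseline has vanishing error, so any remaining error is the price of security. Fix $w>0$ and put
$$S^*:=\frac{w^2\,r^2md}{2\,\Gamma^2\ln2}.$$

For each example, the server draws a noisy surrogate $Q_i\sim\mathcal N(y_ix_i,\sigma^2I_d)$ and stores a short tag for it. The tag and any nearby copy of $x_i$ together identify $Q_i$. The server uses a request only to recover $Q_i$, and then subtracts $Q_i$ from its stored sum. The attacker's perturbation never enters the model.

**Theorem 4.1 (Matching defenses).** *Under (2), the following schemes exist. Each has memory $(1+o(1))S^*$ and $\mathrm{err}\to\Phi(-w)$.*

1. *(White-box.) For $r=1$: a scheme that is $(0,o(1))$-forgetful at every level and whose output does not depend on the submitted inputs.*
2. *(Black-box.) A scheme that is $(0,o(1))$-forgetful at levels $0$ and $r$. Against any black-box attacker, with probability $1-o(1)$ it either rejects or returns the predictor it would have returned for exact copies.*

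Define the *robust error* of a scheme as the larger of $\mathrm{err}$ and the highest probability with which an attacker can flip a given target.

**Corollary 4.2 (The exact price of security).** *Assume (2) and $1\le K\le r^2md/(8\Gamma^2n)$. Among $(0,o(1))$-forgetful schemes with memory $(1+o(1))S^*$, the best achievable limiting robust error is*
$$\Phi(-w),\qquad\text{where } w=\Gamma\sqrt{\frac{2S^*\ln2}{r^2md}},$$
*in each of two settings:*

1. *white-box attackers, with forgetting at level $0$ and $r=1$ in the formulas;*
2. *black-box attackers, with forgetting at level $r$ and $r\to0$.*

## 5 Discussions

### 5.1 Requests poison the retain set even for arbitrary data

The mechanism behind the attacks does not depend on the two-class Gaussian model. Let $\Xi$ be any random element that determines points $s_i\in\mathbb R^d$ and labels $y_i\in\{\pm1\}$. Let
$$x_i=s_i+y_iz_i,$$
where the $z_i$ are independent standard Gaussian vectors, independent of $\Xi$. After rescaling, this describes any binary-labeled dataset with an arbitrarily small amount of added Gaussian noise.

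We compare the attacks with the following *poisoning experiment of strength $c$*. Draw $\Xi$ and $F$ as usual. Given them, draw $(z_i)_{i\notin F}$ and a pattern $G\in\mathbb R^d$ jointly Gaussian, each with its standard marginal law, and with
$$\operatorname{Cov}(z_i,G)=-cI_d\quad\text{for every }i\notin F.$$
Run $\mathsf{Retrain}$ on the resulting retain set to obtain $h$. Thus *every* retained input carries the watermark $-c\,y_iG$.

**Theorem 5.1 (Transfer).** *Let $c>0$, $q\in(0,1)$ and $r\in(0,1]$ satisfy $c^2n^2\le q^2r^2m$. Let $G,H$ be jointly Gaussian standard vectors with cross-covariance $qI_d$, independent of $(\Xi,z,R,M,F)$. For a scheme with memory $S$, put*
$$\omega_r:=\sqrt{\frac{c^2nS\ln2}{2(r^2m-c^2n^2)}}.$$
*Then every event $\mathcal E$ satisfies*
$$\Pr_{\rm attack}[(\Xi,G,h)\in\mathcal E]\le e^\varepsilon\Pr_{\rm poison}[(\Xi,G,h)\in\mathcal E]+\delta+\eta$$
*in each of the following cases, where the attack uses the carrier $H$ and the parameters $c,q$.*

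1. *The scheme is $(\varepsilon,\delta)$-forgetful at level $0$, the attack is Algorithm 1, $r=1$, and $\eta=\Psi(\omega_1)$.*
2. *The scheme is $(\varepsilon,\delta)$-forgetful at level $r$, the attack is Algorithm 2, and $\eta=\Psi(\omega_r)+\Psi(r^2\omega_r)$.*

For $c=2\tau$, this $\omega_r$ agrees with (1). In the Gaussian model, a signed training input and a signed test input have covariance $\tau I_d$. Poisoning with the target's noise changes this to $-\tau I_d$. The target then looks exactly like a fresh example of the opposite class, whatever the learner does.

### 5.2 Certifying every nearby request does not help

One might demand the forgetting guarantee for every fixed batch close to the true examples. With small memory and small $\varepsilon,\delta$, this forces *population* accuracy down to nearly chance.

**Corollary 5.2.** *In the Gaussian model, let $r\in(0,1]$ and $r^2md\ge8\Gamma^2n$. Suppose the forgetting inequality holds, with one learner $\mathsf{Retrain}$, for every fixed batch with $\max_{i\in F}\|x_i'-x_i\|\le2r\sqrt d$. Then*
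$$e^\varepsilon\,\mathrm{err}+\delta+me^{-d/2}\ \ge\ \tfrac12\big(1-\Psi(\omega_r)-\Psi(r^2\omega_r)\big).$$

## 6 Related Work

**Adversarial unlearning requests.** Our starting point is Huang et al. (2025). Qian et al. (2023) craft requests that cause targeted misclassification. Hu et al. (2024) blend other examples into requests, and Algorithm 2 is a distribution-preserving form of their idea. These works attack specific algorithms. To our knowledge, no earlier attack is proved against all forgetful schemes of a given memory.

Other attacks alter the data before training (Marchant et al., 2022; Di et al., 2022) or use valid requests only (Cohen et al., 2026; Cianfarani & Cohen, 2026). Thudi et al. (2022) use forging in the opposite direction, letting a dishonest server claim to have unlearned.

**Memory for unlearning.** Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) study the storage needed for honest requests. Our forgery shares with their lower bounds the use of different datasets that produce the same state. In our task, honest unlearning needs only $O(d)$ bits, so the additional cost comes entirely from untrusted requests.

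**Adversarial examples and poisoning.** Concentration of measure yields attacks on arbitrary classifiers and learners (Fawzi et al., 2018; Mahloujifar et al., 2019). Those attacks modify test inputs or training data, and ours modify neither. Watermarking training data with a target appears in Shafahi et al. (2018). Exploiting the correlation between a model and its training noise is the idea behind tracing attacks (Dwork et al., 2015).

**Coding with side information.** Our tags use known tools: channel simulation with an informed receiver (Braverman & Rao, 2011) and its Poisson formulation (Li & El Gamal, 2018; Li & Anantharam, 2021). They are relatives of Wyner–Ziv codes (Wyner & Ziv, 1976) and secure sketches (Dodis et al., 2008). Our contribution here is to show that they give an optimal defense.

## 7 Conclusion

On a standard learning task, a server cannot combine accuracy, forgetting, small memory and security against untrusted requests. Below the threshold, malicious and honest batches have the same distribution, so better detectors cannot help. At the threshold, a coding defense achieves the optimal error.

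Several limitations remain. Exact inversion uses the Gaussian model, while for other data the damage depends on how the learner responds to poisoning. The attacks affect targets unknown to the server, rather than the retain set or the whole population. They assume forgetting, which heuristic gradient ascent need not satisfy. The defenses treat one batch without trial queries, use a free random seed, and are not claimed to be efficient.

## Ethics Statement

This work is mathematical, and no deployed system was attacked. Its purpose is to identify which protections can work before unlearning services are widely used.

## References

- M. Braverman and A. Rao. Information equals amortized communication. *FOCS*, 2011.
- Y. Cao and J. Yang. Towards making systems forget with machine unlearning. *S&P*, 2015.
- Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
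- C. Cianfarani and A. Cohen. Modeling deletion requests in machine unlearning. arXiv:2610.04310, 2026.
- A. Cohen, R. Kohen, K. Nissim, and U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.
- J. Di, J. Douglas, J. Acharya, G. Kamath, and A. Sekhari. Hidden poison: Machine unlearning enables camouflaged poisoning attacks. *NeurIPS ML Safety Workshop*, 2022.
- Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM J. Comput.*, 2008.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- A. Fawzi, H. Fawzi, and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. Ticketed learning–unlearning schemes. *COLT*, 2023.
- C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.
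- H. Hu, S. Wang, J. Chang, H. Zhong, R. Sun, S. Hao, H. Zhu, and M. Xue. A duty to forget, a right to be assured? Exposing vulnerabilities in machine unlearning services. *NDSS*, 2024.
- Y. Huang, D. Liu, L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, M. Nasr, A. Sinha, and C. Zhang. Unlearn and burn: Adversarial machine unlearning requests destroy model accuracy. *ICLR*, 2025. arXiv:2410.09591.
- C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
- N. Marchant, B. Rubinstein, and S. Alfeld. Hard to forget: Poisoning attacks on certified machine unlearning. *AAAI*, 2022.
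- W. Qian, C. Zhao, W. Le, M. Ma, and M. Huai. Towards understanding and enhancing robustness of deep learning models against malicious unlearning attacks. *KDD*, 2023.
- L. Radić, V. Singhal, and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Mądry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.
- A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.
- A. Shafahi, W. R. Huang, M. Najibi, O. Suciu, C. Studer, T. Dumitras, and T. Goldstein. Poison frogs! Targeted clean-label poisoning attacks on neural networks. *NeurIPS*, 2018.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- A. Thudi, H. Jia, I. Shumailov, and N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. *USENIX Security*, 2022.
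- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.

## Appendix A Analysis of the Attacks

### A.1 Three Lemmas

Information is measured in nats. We use one external inequality.

**Fact A.1 (Talagrand, 1996).** *Let $\gamma$ be the standard Gaussian law on a finite-dimensional Euclidean space, and let $\nu$ be a probability law on that space. An optimal quadratic-cost coupling $(B,Z)$ of $\nu$ and $\gamma$ satisfies $\mathbb E\|B-Z\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.*

Optimal couplings can be selected measurably in $\nu$ (Villani, 2009, Corollary 5.22).

**Lemma A.2 (Decoupling from the state).** *Let $B$ be standard Gaussian on $\mathbb V$ and independent of a random element $\mathcal C_0$ that includes $R$. Put $\mathcal C=(\mathcal C_0,M)$. Given $(B,\mathcal C)$, draw $Z$ with fresh randomness from an optimal coupling of $\mathrm{Law}(B\mid\mathcal C)$ with the standard Gaussian law. Then $Z$ is standard Gaussian, is independent of $\mathcal C$, and satisfies*
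$$\mathbb E\|B-Z\|^2\le2S\ln2.$$

*Proof.* By construction, the law of $Z$ given $\mathcal C$ is always $\gamma$. Averaging Fact A.1 over $\mathcal C$ gives
$$\mathbb E\|B-Z\|^2\le2I(B;\mathcal C)=2I(B;M\mid\mathcal C_0).$$
The last mutual information is at most the entropy of $M$ given $R$. Since states are prefix-free, this entropy is at most $S\ln2$. ∎

The server does not know $F$ during training. A random contrast therefore sees only a $1/(n-1)$ fraction of the coupling error.

**Lemma A.3 (Replacement).** *Let $B,Z\in\mathbb V$ satisfy $\mathbb E\|B-Z\|^2\le2S\ln2$, with $(B,Z)$ independent of $F$. Let $Y$ be any random element, let $v\in\mathbb R^d$ be a function of $Y$, and let $g\sim\mathcal N(0,I_d)$ be independent of $(Y,B,Z,F)$. For $\beta\in\mathbb R$ and $\sigma>0$, the pairs*
$$(Y,\ v+\beta B^\top a+\sigma g)\qquad\text{and}\qquad(Y,\ v+\beta Z^\top a+\sigma g)$$
*have total variation distance at most*
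$$\Psi\Big(\frac{|\beta|}{\sigma}\sqrt{\frac{S\ln2}{2(n-1)}}\Big).$$

*Proof.* The matrix $\mathbb E\,aa^\top$ is invariant under permutations, annihilates $\mathbf 1$, and has trace $1$. It therefore equals $(I_n-\mathbf 1\mathbf 1^\top/n)/(n-1)$. By independence,
$$\mathbb E\|(B-Z)^\top a\|^2\le\frac{2S\ln2}{n-1}.$$
Condition on $(Y,B,Z,F)$. The two vectors are Gaussian with covariance $\sigma^2I_d$, and their total variation distance is
$$\Psi\Big(\frac{|\beta|\,\|(B-Z)^\top a\|}{2\sigma}\Big).$$
The function $\Psi$ is concave and increasing on $[0,\infty)$. Jensen's inequality and Cauchy–Schwarz finish the proof. ∎

From now on assume the hypotheses of Theorem 5.1. We have $\lambda^2\le c^2n^2/m\le q^2r^2$. Hence $\lambda<r$, and $\Lambda\le1$ in both algorithms. Also $\lambda^2/(n-1)\le c^2n/m$, which gives
$$\frac{\lambda/r}{\sqrt{1-\lambda^2/r^2}}\,\sqrt{\frac{S\ln2}{2(n-1)}}\ \le\ \omega_r. \tag{3}$$

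The next lemma is the only step of the transfer theorem that uses forgetting.

**Lemma A.4 (Honest runs).** *Consider an honest run at a level where the scheme is $(\varepsilon,\delta)$-forgetful. Let $g\sim\mathcal N(0,I_d)$ be independent of the run, and put*
$$G^\circ:=\lambda W^\top a+\sqrt{1-\lambda^2}\,g.$$
*Then*
$$\Pr[(\Xi,G^\circ,h)\in\mathcal E]\le e^\varepsilon\Pr_{\rm poison}[(\Xi,G,h)\in\mathcal E]+\delta.$$

*Proof.* Condition on $(\Xi,z,F,g)$. This fixes the training set and $G^\circ$. It leaves the laws of the seed, the coins and the honest request noise unchanged. Applying forgetting and averaging, we may replace $h$ by the output of $\mathsf{Retrain}$, at the cost of the factor $e^\varepsilon$ and the term $\delta$.

Since $a\perp\mathbf 1$, we have $W^\top a=\sum_ia_iz_i$. Given $(\Xi,F)$, the vector $G^\circ$ is therefore standard Gaussian and jointly Gaussian with $z$. For $i\notin F$,
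$$\operatorname{Cov}(z_i,G^\circ)=\lambda a_iI_d=-cI_d.$$
This is exactly the poisoning experiment. ∎

### A.2 Proof of Theorem 5.1

**Case 1: Algorithm 1.** The matrix $W$ is standard Gaussian on $\mathbb V$ and independent of $(\Xi,\bar z,R)$. Lemma A.2 applies with $B=W$. In particular, given $(\mathcal C,F)$, the matrix $Z$ is standard Gaussian and independent of $(G,H)$.

Write $Z=Z_\perp+a\zeta^\top$. Given $(\mathcal C,F)$, the parts $Z_\perp$ and $\zeta$ are independent. Step 3 replaces $\zeta$ by $\zeta':=\mathrm{mix}_\Lambda(\zeta)$, which is again standard Gaussian and independent of $Z_\perp$. So $Z'$ is standard Gaussian on $\mathbb V$ given $(\mathcal C,F)$. Step 4 uses the conditional law of $W$ given $(\mathcal C,Z)$, and therefore
$$(\mathcal C,F,Z',W')\ \stackrel{d}{=}\ (\mathcal C,F,Z,W). \tag{4}$$

This identity has two consequences.

- The forged training set, with noise $z_i'=\bar z+W_i'$, forms an honest run at level $0$ together with $(\Xi,R,M,F,h)$.
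- The pair $(W',Z')$ is independent of $F$, and $\mathbb E\|W'-Z'\|^2\le2S\ln2$.

Given $(\mathcal C,F)$, the pair $(Z',G)$ is jointly Gaussian. We have $\operatorname{Cov}(\zeta',G)=\Lambda qI_d=\lambda I_d$, and $Z_\perp$ is independent of $(\zeta',G)$. Hence
$$G=\lambda Z'^\top a+\sqrt{1-\lambda^2}\,g,$$
where $g$ is standard Gaussian and independent of $(\mathcal C,F,Z')$. Both $W'$ and $h$ are generated from $(\mathcal C,F,Z')$ with fresh randomness. So $g$ is independent of $(\mathcal C,F,Z',W',h)$.

Apply Lemma A.3 with $Y=(\Xi,h)$, $v=0$, $\beta=\lambda$ and $\sigma=\sqrt{1-\lambda^2}$. By (3), replacing $G$ with
$$\lambda W'^\top a+\sqrt{1-\lambda^2}\,g$$
changes the probability of $\mathcal E$ by at most $\Psi(\omega_1)$. Lemma A.4, applied to the forged run, completes this case.

**Case 2: Algorithm 2.** Given $F$, step 2 replaces the normalized sum of the $\widetilde N_i$ by a standard Gaussian vector independent of their centered part. So the $N_i$ are independent standard Gaussian vectors. They are jointly Gaussian with $G$, and
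$$\operatorname{Cov}(N_i,G)=\frac{\Lambda q}{\sqrt m}\,I_d=\frac{c(n-m)}{rm}\,I_d=\frac\lambda r\,a_iI_d\qquad(i\in F).$$
Moreover, given $F$, the pair $((N_i)_{i\in F},G)$ is independent of $(\Xi,z,R,M)$.

We can thus generate the same joint law in another way. Draw a standard Gaussian $n\times d$ matrix $N$ and a standard Gaussian vector $g$, independent of each other and of everything else. Submit the honest batch $x_i+ry_iN_i$ for $i\in F$, and set
$$G=\frac\lambda rN^\top a+\sqrt{1-\lambda^2/r^2}\,g.$$
On this honest run, also define $G^\circ$ as in Lemma A.4. It suffices to show that $(\Xi,G,h)$ and $(\Xi,G^\circ,h)$ are within total variation distance $\eta$.

Let $\bar N$ be the mean row of $N$, and let $N_0\in\mathbb V$ be its centered part. With $k=\sqrt{1+r^2}$, put
$$A=\frac{W+rN_0}{k},\qquad B=\frac{N_0-rW}{k}.$$
These are independent standard Gaussian elements of $\mathbb V$, and
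$$N_0=\frac{rA+B}{k},\qquad W=\frac{A-rB}{k}.$$
The submitted inputs equal $s_i+y_i(\bar z+r\bar N+kA_i)$, so they do not involve $B$.

Let $\mathcal C=(\Xi,\bar z,\bar N,A,R,M)$. The output $h$ is generated from $(\mathcal C,F)$ with fresh coins. Since $B$ is independent of $(\Xi,\bar z,\bar N,A,R)$, Lemma A.2 gives a partner $Z$ of $B$. This partner is independent of $Y:=(\mathcal C,F,h)$, and $(B,Z)$ is independent of $F$.

Put $\alpha=\lambda/k$. Both $G$ and $G^\circ$ have the form
$$\alpha A^\top a+\beta B^\top a+\sqrt{1-\alpha^2-\beta^2}\,g,$$
with $\beta=\lambda/(rk)$ for $G$ and $\beta=-\lambda r/k$ for $G^\circ$.

Replace $B$ by $Z$ in both expressions, using Lemma A.3 with $v=\alpha A^\top a$. For $G$, the ratio $|\beta|/\sigma$ is at most $(\lambda/r)/\sqrt{1-\lambda^2/r^2}$. For $G^\circ$, it is at most $r^2$ times this quantity. By (3), the two replacements cost at most $\Psi(\omega_r)$ and $\Psi(r^2\omega_r)$.

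After replacement, both vectors have the same conditional law given $Y$, namely
$$\mathcal N\big(\alpha A^\top a,\ (1-\alpha^2)I_d\big).$$
The triangle inequality and Lemma A.4 finish the proof. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

Take $s_i=y_i\mu$, $c=2\tau$, $q=1/\sqrt{2K}$ and $G=z_j^*$. The condition $c^2n^2\le q^2r^2m$ becomes $r^2md\ge8\Gamma^2nK$.

**Destruction.** Since $x_j^*=y_j^*(\mu+G)$, survival of target $j$ is an event in $(\Xi,G,h)$. We compute its probability in the poisoning experiment.

Put $u_i=\mu+z_i$ for $i\notin F$, and $u^*=\mu+G$. Given $F$, these vectors are centered, jointly Gaussian and independent of the labels. Each has covariance $(1+\tau)I_d$, and
$$\operatorname{Cov}(u_i,u_{i'})=\tau I_d\quad(i\ne i'),\qquad\operatorname{Cov}(u_i,-u^*)=(c-\tau)I_d=\tau I_d.$$
These are the covariances of $n-m+1$ ordinary signed examples. The label $-y_j^*$ is uniform, and $x_j^*=(-y_j^*)(-u^*)$.

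Consequently, the retain set together with $(x_j^*,-y_j^*)$ has exactly the law of an ordinary retain set together with a fresh example. So $\mathsf{Retrain}$ predicts $y_j^*$ at $x_j^*$ with probability exactly $\mathrm{err}$. Theorem 5.1 now gives both survival bounds.

**Undetectability.** For Algorithm 1, this follows from (4). For Algorithm 2, we showed that the $N_i$ are independent standard Gaussian vectors given $(\Xi,z,R,M,F)$. The same is then true of the $y_iN_i$.

**Stealth of Algorithm 1.** For $i\in F$,
$$\|x_i'-x_i\|\le\|W_i'-Z_i'\|+|a_i|\,\|\zeta'-\zeta\|+\|Z_i-W_i\|.$$
The set $F$ is independent of $(W,Z)$, and it is also independent of $(W',Z')$. Averaged over $i\in F$, the first and third terms therefore each have mean square at most $2S\ln2/n$.

For the middle term, $a_i^2\le1/m$ and
$$\mathbb E\|\zeta'-\zeta\|^2=2d\big(1-\sqrt{1-\Lambda^2}\big)\le2d\Lambda^2=4dK\lambda^2\le\frac{16\,\Gamma^2nK}{m}.$$
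Minkowski's inequality and division by $\sqrt d$ give part 2.

**The attacker's knowledge.** Let $V$ consist of $R$, $M$, $F$, the attacker's examples and the targets. The actual attacker samples its batch from the conditional law of Algorithm 1's output given $V$. This preserves the joint law of $V$ and the batch. All three claims of Theorem 3.1 depend only on that law and on the server's fresh coins. ∎

### A.4 Proof of Corollary 5.2

For $N\sim\mathcal N(0,I_d)$ and $t\ge0$, Gaussian concentration gives
$$\Pr[\|N\|>\sqrt d+t]\le e^{-t^2/2}. \tag{5}$$
So the scheme is $(\varepsilon,\delta')$-forgetful at level $r$, where $\delta'=\delta+me^{-d/2}$.

Run Algorithm 2 with $K=1$. Condition on the training set, $F$, the target and the batch, which are jointly independent of the server's randomness. The batch lies within the certified radius except with probability $me^{-d/2}$. The assumed guarantee then shows that the target is flipped with probability at most $e^\varepsilon\mathrm{err}+\delta'$.

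By Theorem 3.2, it survives with probability at most $e^\varepsilon\mathrm{err}+\delta'+\Psi(\omega_r)+\Psi(r^2\omega_r)$. The two probabilities sum to one. ∎

## Appendix B Analysis of the Defenses

### B.1 Construction

Write $u_i=y_ix_i$, and set
$$\sigma^2=\frac{n\Gamma^2}{mw^2},\qquad\rho=r\sqrt{1+\tau}\,\big(\sqrt d+2\sqrt{\ln n}\big),\qquad\kappa=\frac{\rho^2}{2\sigma^2},$$
$$\ell=2\ln m,\qquad t_0=\ell\,e^{\kappa+2\sqrt{\kappa\ell}},\qquad b=\lceil\log_2(m^2t_0)\rceil.$$
Let $\varphi_v$ denote the density of $\mathcal N(v,\sigma^2I_d)$.

**Seed.** For each $i$, the seed contains an independent unit-intensity Poisson process $\Pi_i$ on $\mathbb R^d\times(0,\infty)$. Every point carries an independent uniform $b$-bit tag. The seed also contains an independent dither $\xi$, uniform on $[0,1]^d$.

**Training.** For each $i$, select the point $(p,t)\in\Pi_i$ that minimizes $t/\varphi_{u_i}(p)$. Call its first component $Q_i$, and store only its tag. With $T=\sum_iu_i$, also store the integer vector
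$$J=\lfloor T/\sqrt n+\xi\rfloor.$$
From $J$ the server can compute
$$\widetilde T:=\sqrt n\,\big(J-\xi+\tfrac12\mathbf 1\big)=T+\nu.$$
For every fixed $T$, the error $\nu$ is uniform on $[-\sqrt n/2,\sqrt n/2]^d$.

**Unlearning.** For $i\in F$, put $v_i=y_ix_i'$. List the points $(p,t)\in\Pi_i$ that carry the stored tag and satisfy $t\le t_0\varphi_{v_i}(p)$. Reject unless every list contains exactly one point. Otherwise, let $\widehat Q_i$ be the first component of that point, and return
$$x\mapsto\operatorname{sign}\Big\langle\widetilde T-\sum_{i\in F}\widehat Q_i,\ x\Big\rangle.$$

**White-box variant.** Take $r=1$. Before training, replace $u_i$ by $0$ whenever $\|u_i\|>\rho$. During unlearning, always use $v_i=0$. This variant never reads the submitted inputs, and $\|u_i-v_i\|\le\rho$ always holds.

### B.2 Proof of Theorem 4.1

Under (2), we have $m,n\to\infty$, $n\tau\le1$ and $\ln n=o(d)$. Hence $\rho^2=(1+o(1))r^2d$.

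**Decoding.** Fix $u=u_i$ and a vector $v=v_i$ chosen independently of $\Pi_i$ and its tags. The map $(p,t)\mapsto(p,t/\varphi_u(p))$ turns $\Pi_i$ into a Poisson process with intensity $\varphi_u(p)\,dp\,ds$. So $Q_i\sim\mathcal N(u,\sigma^2I_d)$, and the minimal score $s$ is an independent unit exponential variable.

Given the selected point, the remaining points form a unit-intensity Poisson process on the region of larger scores, with independent tags. The region $\{t\le t_0\varphi_v(p)\}$ has volume $t_0$. Therefore, *for every $v$*, a wrong point is listed with probability at most
$$t_02^{-b}\le m^{-2}.$$

Now suppose $\|u-v\|\le\rho$. The selected point is listed exactly when $s\,\varphi_u(Q_i)/\varphi_v(Q_i)\le t_0$. The logarithm of the density ratio has law $\mathcal N(\kappa',2\kappa')$, where $\kappa'=\|u-v\|^2/(2\sigma^2)\le\kappa$. It exceeds $\kappa+2\sqrt{\kappa\ell}$ with probability at most $e^{-\ell}$. Also $\Pr[s>\ell]=e^{-\ell}$. So the selected point is missing with probability at most $2m^{-2}$.

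**Forgetting and security.** Define the ideal weight vector
$$\theta:=\widetilde T-\sum_{i\in F}Q_i=\sum_{i\notin F}u_i+\nu-\sum_{i\in F}(Q_i-u_i).$$
For every training set and every $F$, the last sum has law $\mathcal N(0,m\sigma^2I_d)$ and is independent of $\nu$. The law of $\theta$ thus depends only on the retain set. Let $\mathsf{Retrain}$ sample $\theta$ from this law and return $\operatorname{sign}\langle\theta,\cdot\rangle$.

If $\|u_i-v_i\|\le\rho$ for all $i\in F$, a union bound shows that the scheme returns the ideal predictor except with probability $3/m$. This condition always holds in the white-box variant and for exact copies. For honest batches at level $r$, it fails with probability at most $m/n^2$ by (5). This proves forgetting with $\varepsilon=0$ and $\delta\le3/m+m/n^2$.

For an arbitrary black-box batch, some wrong point is listed with probability at most $1/m$. Otherwise the scheme rejects or returns the ideal predictor. This proves the security claim.

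**Memory.** We have
$$\kappa=(1+o(1))\,\frac{w^2r^2md}{2\Gamma^2n}.$$
Since $d\ge\Gamma^2n$ and $r^2m/\ln m\to\infty$, it follows that $\kappa/\ell\to\infty$. The tags therefore take
$$nb=(1+o(1))\,n\kappa/\ln2=(1+o(1))S^*$$
bits.

Each coordinate of $T/\sqrt n$ is centered with variance $1+n\tau\le2$. In the white-box variant, (5) shows that each example is replaced with probability at most $n^{-2}$. By Cauchy–Schwarz, replacement changes each coordinate of $T$ by $O(1)$ in expected absolute value. So each coordinate of $J$ has bounded expected absolute value, and a signed unary code stores $J$ in $O(d)$ expected bits. This is $o(S^*)$ because $r^2m/\Gamma^2\to\infty$.

**Accuracy.** We may ignore replacements, since any occur with probability at most $1/n$. Let $u^*$ be a fresh signed input, and put $\theta_0=\sum_{i\notin F}u_i+\nu$.

The inner product $\langle\theta_0,u^*\rangle$ is a sum of $d$ independent terms. Each has mean $(n-m)\tau$ and second moment at most
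$$(n^2\tau+n+n/12)(1+\tau)+2n^2\tau^2=O(n).$$
Since $n\tau d=\Gamma\sqrt{nd}$, $m=o(n)$ and $\Gamma\to\infty$, Chebyshev's inequality gives
$$\frac{\langle\theta_0,u^*\rangle}{\Gamma\sqrt{nd}}\to1\quad\text{in probability.}$$

Given $u^*$, the term $\langle\theta-\theta_0,u^*\rangle$ is centered Gaussian with variance $n\Gamma^2\|u^*\|^2/w^2$. Moreover, $\|u^*\|^2/d\to1$ in probability. Hence $\langle\theta,u^*\rangle/(\Gamma\sqrt{nd})$ converges in law to $\mathcal N(1,w^{-2})$, and $\mathrm{err}\to\Phi(-w)$. ∎

### B.3 Proof of Corollary 4.2

For the upper bound, use the schemes of Theorem 4.1. Except with probability $o(1)$, a target is flipped only if the ideal predictor misclassifies it. That event has probability $\Phi(-w)+o(1)$.

For the lower bound, note that $4\Gamma^2n/(r^2md)\le4/(r^2m)\to0$. So $\omega_r\to w$ when $S=(1+o(1))S^*$. In the black-box setting, we also have $\Psi(r^2\omega_r)\to0$.

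Let $p$ be the probability that the attack flips a given target. Theorem 3.1 or Theorem 3.2 gives
$$1-p\le\mathrm{err}+\Psi(w)+o(1).$$
Therefore
$$\max\{\mathrm{err},p\}\ \ge\ \frac{1-\Psi(w)}2-o(1)\ =\ \Phi(-w)-o(1).\qquad∎$$
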